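# Weak but not strong convergence of the inertial projected reflected gradient method for an open set of skew-symmetric kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu and Shehu proved that their inertial projected reflected gradient method converges weakly for solvable monotone Lipschitz variational inequalities. We show that norm convergence fails on the nonnegative cone of $L^2(0,1)$ for the rank-two operator with kernel $t-s$. It fails for all admissible parameters and from every nonzero feasible starting point $x_{-1}=x_0$. The same holds for every monotone $C^2$ kernel $k$ with $k(0,0)=0$ and $\inf_{t>0}k(t,0)/t>0$. This class contains a nonempty open subset of the skew-symmetric $C^2$ kernels. Rank two is minimal among monotone linear operators on this cone. For the whole class, the iterates approach a triangular spike of fixed norm whose width is an explicit multiple of $n^{-1/2}$. Norm convergence also fails for a convex terminal-cost problem for the double integrator with nonnegative, unbounded controls.

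**Keywords:** variational inequalities; inertial projection method; weak convergence; counterexample; optimal control

**2020 MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Given a nonempty closed convex subset $\mathcal C$ of a real Hilbert space $\mathbb H$ and a monotone Lipschitz operator $\mathcal A:\mathbb H\to\mathbb H$, consider the variational inequality problem (VIP)

$$\text{find }x\in\mathcal C\text{ such that }\langle\mathcal Ax,y-x\rangle\ge0\quad\forall y\in\mathcal C. \tag{1}$$

We write $S$ for its solution set. Our main results concern the following instances.

**Assumption 1.1.**

(a) $\mathbb H=L^2(0,1)$ and $\mathcal C=\{x:x\ge0\text{ a.e.}\}$.

(b) $\mathcal Ax(t)=\int_0^1k(t,s)x(s)\,ds$ with $k\in C^2([0,1]^2)$, and $\mathcal A$ is monotone.

(c) The function $V(t):=k(t,0)$ satisfies $V(0)=0$ and $V(t)\ge at$ on $[0,1]$ for some $a>0$.

The simplest instance is $k(t,s)=t-s$.

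Izuchukwu and Shehu [13] added inertia to Malitsky's projected reflected gradient method [15] and obtained

$$y_n=2x_n-x_{n-1},\qquad x_{n+1}=P_{\mathcal C}\big(x_n+\theta(x_n-x_{n-1})-\lambda_n\mathcal Ay_n\big), \tag{2}$$

with $x_{-1},x_0\in\mathcal C$. Their *Algorithm 1* takes $\lambda_0>0$, $\theta\in[0,\frac17)$ and $0<\mu<\frac{1-7\theta}{4+2\sqrt2}$. It sets

$$\lambda_{n+1}=\min\left\{\lambda_n,\ \mu\,\frac{\sqrt2\|y_{n-1}-x_n\|^2+(2+\sqrt2)\|x_n-y_n\|^2+2\|x_{n+1}-y_n\|^2}{\langle\mathcal Ay_n-\mathcal Ay_{n-1},y_n-x_{n+1}\rangle}\right\}$$

if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise. They proved weak convergence when $S\ne\emptyset$, and linear convergence for strongly monotone $\mathcal A$ and small enough $\theta$. They then applied the method to optimal control problems in $L^2$. Shehu [17] has since studied the sharpness of step-size bounds for reflected methods. Our concern is the mode of convergence.

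Iterations and flows that converge only weakly go back to Genel and Lindenstrauss [10] and Baillon [1]. Güler [11] gave such an example for the proximal point method, answering a question of Rockafellar [16]. Hundal [12] gave one for alternating projections; see also [4]. Recent examples cover Cesàro means [5, 6], FISTA [7] and the Douglas–Rachford method for normal cones [9]. In these works the set or the operator is constructed for the purpose, often from a slowly turning curve of unit vectors.

For the ordinary nonnegative cone there are positive results. Bauschke and Borwein [3] proved norm convergence of alternating projections between this cone and a hyperplane that meets it. Extensions appear in [2, 8]. This leads to the following question.

**Question.** Does Algorithm 1 converge in norm on the nonnegative cone when the operator is linear with a smooth kernel, at least for typical kernels and starting points?

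The answer is negative. Our contributions are as follows.

- Under Assumption 1.1, $S=\{0\}$, and Algorithm 1 satisfies $\|x_n\|\to R>0$ for all admissible parameters and **every** start $x_{-1}=x_0\in\mathcal C\setminus\{0\}$. From these starts, no $\theta\in[0,1]$ and no nonincreasing steps with positive limit make (2) converge in norm (Theorem 4.3).
- The class contains a nonempty **open** subset of the skew-symmetric $C^2$ kernels, as well as strictly monotone operators (Remark 3.2). We know of no earlier counterexample shown to be stable in this sense.
- The kernel $t-s$ has rank two. On the same cone, Algorithm 1 converges in norm for every monotone linear operator of rank at most one (Proposition 4.4).
- In the setting of the first item, we find the exact asymptotic shape of the iterates of Algorithm 1 (Theorem 5.1). Their Cesàro means retain exactly $32/35$ of the limiting squared error.
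- Norm convergence also fails, from every nonzero feasible start $x_{-1}=x_0$, for a convex terminal-cost problem with the rocket-car dynamics of [13] and the constraint $u\ge0$ (Theorem 6.1).

Section 2 collects basic facts. Section 3 explains the mechanism, which also gives a very short counterexample for the proximal point method. Section 4 proves the failure of norm convergence and Section 5 the asymptotics. Section 6 treats optimal control, and Section 7 concludes.

## 2. Preliminaries

From now on, $\mathbb H$ and $\mathcal C$ are as in Assumption 1.1(a). Thus $P_{\mathcal C}x=x^+$, and $x\in S$ if and only if $x\ge0$, $\mathcal Ax\ge0$ and $\langle\mathcal Ax,x\rangle=0$. Inequalities between functions hold almost everywhere. Constants in $\lesssim$ and $O(\cdot)$ may depend on the operator and the sequence, but not on the indices or on $t$.

**Lemma 2.1** ([13, Remark 3.2, Theorem 4.4, and inequalities (42), (46)]). *Let $\mathcal A$ be monotone and Lipschitz, with $S\neq\emptyset$. In Algorithm 1, $\{\lambda_n\}$ is nonincreasing with limit $\lambda>0$, the sequence $\{x_n\}$ converges weakly to a point of $S$, and $\sum_n\|x_{n+1}-x_n\|^2<\infty$.*

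We omit the stopping test of [13], which applies only when the sequence has become constant at a solution.

For a sequence satisfying (2) with $\theta\in[0,1]$, put

$$d_n=x_n-x_{n-1},\qquad z_n=x_n-\theta x_{n-1}=(1-\theta)x_n+\theta d_n.$$

Then $z_n^+\le x_n$, and both $z_n$ and $z_n^+$ lie within distance $\|d_n\|$ of $(1-\theta)x_n$. Iteration (2) becomes

$$z_{n+1}-z_n=d_{n+1}-\theta d_n=-\lambda_n\mathcal Ay_n+\xi_n,\qquad \xi_n\ge0,\quad \xi_nx_{n+1}=0. \tag{3}$$

**Lemma 2.2.** *For any operator $\mathcal A$ and $0\le N\le n$,*

$$\|d_{n+1}\|^2\le\theta\|d_n\|\|d_{n+1}\|-\lambda_n\langle\mathcal Ay_n,d_{n+1}\rangle, \tag{4}$$

$$\|z_{n+1}\|^2-\|z_n\|^2=-2(1-\theta)\lambda_n\langle\mathcal Ay_n,x_{n+1}\rangle+O(\|d_n\|^2+\|d_{n+1}\|^2), \tag{5}$$

$$z_N-\sum_{i=N}^{n-1}\lambda_i\mathcal Ay_i\ \le\ z_n\ \le\ z_N^++\max_{N\le j\le n}\Big(-\sum_{i=j}^{n-1}\lambda_i\mathcal Ay_i\Big). \tag{6}$$

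**Proof.** For (4), pair (3) with $d_{n+1}$ and use $\langle\xi_n,d_{n+1}\rangle=-\langle\xi_n,x_n\rangle\le0$.

The left side of (5) equals $2\langle z_{n+1}-z_n,z_{n+1}\rangle-\|z_{n+1}-z_n\|^2$. Substitute $z_{n+1}=(1-\theta)x_{n+1}+\theta d_{n+1}$ and use (3).

The lower bound in (6) follows from $\xi_i\ge0$. Where $\xi_n>0$, we have $x_{n+1}=0$ and hence $z_{n+1}\le0$. Therefore $z_{n+1}\le(z_n-\lambda_n\mathcal Ay_n)^+$. The upper bound follows by induction, as for Lindley's recursion [14]. ∎

## 3. Proposed examples

With $V$ as in Assumption 1.1, define

$$m(x)=\int_0^1x,\qquad p(x)=\int_0^1Vx,\qquad \mathcal A_0x=m(x)V-p(x).$$

For $x\in\mathcal C\setminus\{0\}$, let $\tau(x)=p(x)/m(x)>0$. We have $|m(x)|\le\|x\|$. The operator $\mathcal A_0$ is skew-symmetric, and

$$\langle\mathcal A_0u,v\rangle=m(u)m(v)\big(\tau(v)-\tau(u)\big),\qquad u,v\in\mathcal C\setminus\{0\}. \tag{7}$$

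We abbreviate $m(x_n),p(x_n),\tau(x_n)$ to $m_n,p_n,\tau_n$.

### 3.1. The mechanism in the dynamical system

In this subsection $k(t,s)=t-s$. Then $\mathcal A=\mathcal A_0$, and $\tau(x)\in(0,1)$ is the centre of mass of $x$. Since $\mathcal Ax(0)=-p(x)<0$ for $x\in\mathcal C\setminus\{0\}$, we have $S=\{0\}$.

In [13], iteration (2) is derived from the system

$$\dot x+x=P_{\mathcal C}\big(x+\theta\dot x-\lambda\mathcal A(x+\dot x)\big).$$

Let $x(r)$ be a $C^1$ solution with constant $\lambda>0$, $\theta\in[0,1)$ and $x(0)\in\mathcal C\setminus\{0\}$. Put $y=x+\dot x$. Since $y\ge0$, we have $x(r)\ge e^{-r}x(0)$. Moreover $(1-\theta)\dot x=-\lambda\mathcal Ay+\xi$, where $\xi\ge0$ and $\xi y=0$. Pairing this equation with $y$ and with $\dot x$ gives

$$\langle\dot x,x\rangle=-\|\dot x\|^2,\qquad (1-\theta)\|\dot x\|^2\le-\lambda\langle\mathcal Ax,\dot x\rangle=-\lambda m(x)^2\frac{d\tau}{dr}.$$

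Hence $\frac{d}{dr}\log\|x\|\ge\frac{\lambda}{1-\theta}\frac{d\tau}{dr}$, and $\|x(r)\|\ge e^{-\lambda/(1-\theta)}\|x(0)\|$.

Thus the logarithm of the norm can fall only in proportion to the leftward motion of the centre of mass, which travels a distance less than one. The same argument applies to the proximal point method.

**Proposition 3.1.** *Let $k(t,s)=t-s$, $\lambda>0$ and $x_0\in\mathcal C\setminus\{0\}$. The proximal point sequence $x_{n+1}=P_{\mathcal C}(x_n-\lambda\mathcal Ax_{n+1})$ converges weakly to $0$, but $\|x_n\|\ge e^{-\lambda/2}\|x_0\|$ for all $n$.*

**Proof.** The proximal point method with constant step converges weakly to a zero of any maximal monotone operator that has one [16]. This applies to $\mathcal A+N_{\mathcal C}$, where $N_{\mathcal C}$ is the normal cone.

No iterate vanishes, since $x_{n+1}=0$ implies $x_n=0$. Write $d_{n+1}=-\lambda\mathcal Ax_{n+1}+\xi$ with $\xi\ge0$ and $\xi x_{n+1}=0$. Pairing with $x_{n+1}$ and $d_{n+1}$, and using (7), gives

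$$\|x_n\|^2-\|x_{n+1}\|^2=\|d_{n+1}\|^2\le\lambda m_nm_{n+1}(\tau_n-\tau_{n+1}).$$

For $q=\|x_n\|/\|x_{n+1}\|\ge1$, it follows that $2\log q\le q-q^{-1}\le\lambda(\tau_n-\tau_{n+1})$. Sum over $n$. ∎

### 3.2. The general class of kernels

**Remark 3.2.** For skew-symmetric $C^2$ kernels, monotonicity and $V(0)=0$ are automatic. The remaining condition $\inf_{t>0}k(t,0)/t>0$ is open in the $C^1$ norm, and hence in the $C^2$ norm.

Assumption 1.1 also holds for $k(t,s)=t-s+tse^{ts}$. This operator is strictly monotone, because $\langle\mathcal Ax,x\rangle=\sum_{j\ge0}\frac1{j!}\big(\int t^{j+1}x\big)^2$.

**Lemma 3.3.** *Under Assumption 1.1, $S=\{0\}$. There is $K>0$ such that $|k|\le K$, $V(t)\le Kt$, and the following hold.*

(i) *$\mathcal A=\mathcal A_0+\mathcal E$, where $|\mathcal Ex|\le Kp(|x|)V$ for all $x\in\mathbb H$.*

(ii) *$-\mathcal Av(t)\ge p(v)-Km(v)t$ for $v\in\mathcal C$.*

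(iii) *$m(x)^2\le\frac8a\tau(x)\|x\|^2$ for $x\in\mathcal C\setminus\{0\}$.*

(iv) *If $x\in\mathcal C\setminus\{0\}$, $K\tau(x)\le\frac12$, $\xi\in\mathcal C$ and $\xi x=0$, then, with a constant depending only on $k$,*

$$\tau(x)^{3/2}+\|V\mathbf 1_{\{x>0\}}\|\lesssim\frac{\|\mathcal Ax-\xi\|}{m(x)}.$$

**Proof.** The kernel $q(t,s)=k(t,s)+k(s,t)$ is continuous and positive semidefinite. Hence $q(0,s)^2\le q(0,0)q(s,s)=0$, that is, $k(0,s)=-V(s)$. Consequently

$$k(t,s)-V(t)+V(s)=\int_0^t\!\!\int_0^s\partial_1\partial_2k=O(ts)=O\big(V(t)V(s)\big).$$

This proves (i). The bound $k(t,s)\le-V(s)+Kt$ proves (ii), and (ii) implies $S=\{0\}$.

Write $m=m(x)$ and $\tau=\tau(x)$. By Markov's inequality, at least half of the mass of $x$ lies in $\{V\le2\tau\}$. This set has measure at most $2\tau/a$, so Cauchy–Schwarz gives (iii).

For (iv), part (i) gives $\frac12V-\tau\le\mathcal Ax/m\le\frac32V-\tau$. On $[0,\tau/(3K)]$ we therefore have $(\mathcal Ax-\xi)/m\le-\tau/2$, which bounds $\tau^{3/2}$. On $\{x>0,\ V\ge4\tau\}$ we have $(\mathcal Ax-\xi)/m\ge V/4$. Finally, $\|V\mathbf 1_{\{V<4\tau\}}\|\lesssim\tau^{3/2}$. ∎

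## 4. Failure of strong convergence

We study (2) under the conditions

$$\theta\in[0,1],\qquad \lambda_0\ge\lambda_1\ge\cdots\to\lambda>0,\qquad x_{-1}=x_0\in\mathcal C\setminus\{0\}. \tag{8}$$

No smallness of the steps is assumed. Because of the memory terms, the argument of Section 3.1 does not show that $\tau_n$ decreases. We first prove that a bounded sequence enters a regime in which a corrected version of $\tau_n$ does. Put

$$M_n=\sum_{j=0}^{n-1}m_j,\qquad P_n=\sum_{j=1}^{n-1}p_j,\qquad \rho_n=\frac{\|d_n\|}{m_n}.$$

**Lemma 4.1.** *Suppose Assumption 1.1 and (8) hold. Then $m_n>0$ for all $n$, and $M_n\to\infty$. If $\{x_n\}$ is bounded, then $\theta<1$, $P_n\lesssim M_n^{1/3}$, and*

$$\liminf_{n\to\infty}(\tau_n+\rho_n+\rho_{n-1})=0. \tag{9}$$

**Proof.** Let $v_n=\sum_{j<n}\lambda_jy_j$. Since $z_0\ge0$, (6) gives $x_n\ge z_n\ge-\mathcal Av_n$. As $v_1=\lambda_0x_0$, Lemma 3.3(ii) shows that $x_1\neq0$. For $n\ge2$,

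$$v_n=(\lambda_0-\lambda_1)x_0+\sum_{j=1}^{n-2}(2\lambda_j-\lambda_{j+1})x_j+2\lambda_{n-1}x_{n-1}.$$

The steps are nonincreasing, so $\lambda\sum_{j=1}^{n-1}x_j\le v_n\le2\lambda_0\sum_{j=0}^{n-1}x_j$. Lemma 3.3(ii) now yields

$$x_n(t)\ge z_n(t)\ge\lambda P_n-2K\lambda_0M_nt,\qquad P_n\ge p_1>0. \tag{10}$$

This affine function vanishes inside $(0,1)$, because $P_n\le KM_n$. Integrating its positive part, and the square of that part, gives

$$m_n\gtrsim P_n^2/M_n\gtrsim1/M_n,\qquad \|x_n\|^2\gtrsim P_n^3/M_n.$$

Thus $m_n>0$ and $M_n\to\infty$.

Assume now that $\{x_n\}$ is bounded. Then $P_n\lesssim M_n^{1/3}$ and $M_n\lesssim n$. If $\theta=1$, then $z_n=d_n$, and summing (10) gives $x_n(t)\ge c(n-1)-c'n^2t$ with $c,c'>0$. This forces $\|x_n\|^2\gtrsim n$, a contradiction. Hence $\theta<1$.

By Lemma 3.3(i), $|\langle\mathcal Au,v\rangle|\lesssim m(|u|)p(|v|)+p(|u|)m(|v|)$. Therefore (4) implies

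$$\|d_{j+1}\|\le\theta\|d_j\|+O\Big(\sqrt{(m_{j-1}+m_j+m_{j+1})(p_{j-1}+p_j+p_{j+1})}\Big).$$

Summation and Cauchy–Schwarz give $\sum_{j\le n}\|d_j\|\lesssim\sqrt{M_nP_n}\lesssim M_n^{2/3}$. Thus

$$\sum_{j=1}^{n-1}\big(p_j+\|d_j\|+\|d_{j-1}\|\big)=o(M_n).$$

Since $M_n\to\infty$, the ratio $(p_n+\|d_n\|+\|d_{n-1}\|)/m_n$ tends to zero along a subsequence. Along it $m_{n-1}/m_n\to1$, since $|m_n-m_{n-1}|\le\|d_n\|$. This proves (9). ∎

**Lemma 4.2.** *Suppose Assumption 1.1 and (8) hold and $\{x_n\}$ is bounded. Let $\gamma=(1-\theta)/4$ and*

$$\Phi_n=\tau_n+\lambda^{-1}\big(\tfrac12\rho_n^2+\gamma\rho_{n-1}^2\big).$$

*Then $\{\Phi_n\}$ is eventually nonincreasing, $\Phi_n\to0$, and*

$$\sum_n\Big(\rho_n^2+|\tau_{n+1}-\tau_n|+\tau_n^3+p(|d_n|)\Big)<\infty. \tag{11}$$

**Proof.** Fix $n\ge1$ for which $\varepsilon:=\sqrt{\tau_n}+\rho_n+\rho_{n-1}$ is small. The required smallness and all constants below are independent of $n$. Since $\mathcal Ay_n=\mathcal A_0x_n+\mathcal Ex_n+\mathcal Ad_n$, (4) and (7) give

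$$\|d_{n+1}\|^2\le\theta\|d_n\|\|d_{n+1}\|+\lambda_nm_nm_{n+1}(\tau_n-\tau_{n+1})+\lambda_0|\langle\mathcal Ex_n+\mathcal Ad_n,d_{n+1}\rangle|. \tag{12}$$

*A first bound on the next iterate.* We have $\|\mathcal Ex_n\|\lesssim p_n$ and

$$m_nm_{n+1}(\tau_n-\tau_{n+1})\le p_n(m_n+\|d_{n+1}\|).$$

By (12), $u=\|d_{n+1}\|/m_n$ satisfies $u^2\lesssim\varepsilon u+\varepsilon^2$, so $u\lesssim\varepsilon$. Using also $p_{n+1}\le p_n+K\|d_{n+1}\|$, we obtain

$$m_{n\pm1}/m_n=1+O(\varepsilon),\qquad \rho_{n+1}+\tau_{n+1}\lesssim\varepsilon.$$

*The error terms.* Put $s_n^2=\rho_{n-1}^2+\rho_n^2+\rho_{n+1}^2$ and $G=\{x_n>0\}\cup\{x_{n+1}>0\}$. By (3),

$$\mathcal Ax_j-\frac{\xi_{j-1}}{\lambda_{j-1}}=\mathcal A(d_j-d_{j-1})-\frac{d_j-\theta d_{j-1}}{\lambda_{j-1}}.$$

Applying Lemma 3.3(iv) for $j=n$ and $j=n+1$ gives

$$\tau_n^{3/2}+\|V\mathbf 1_G\|\lesssim s_n\lesssim\varepsilon. \tag{13}$$

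Since $\|V\mathbf 1_G\|^2\ge a^2|G|^3/3$, we have $|G|^{1/2}\lesssim\varepsilon^{1/3}$. The function $d_{n+1}$ vanishes outside $G$, so

$$p(|d_{n+1}|)\le\|V\mathbf 1_G\|\|d_{n+1}\|\lesssim m_ns_n^2. \tag{14}$$

It follows that

$$|\langle\mathcal Ex_n+\mathcal Ad_n,d_{n+1}\rangle|\le Kp_n\,p(|d_{n+1}|)+K|G|^{1/2}\|d_n\|\|d_{n+1}\|\lesssim\varepsilon^{1/3}m_n^2s_n^2.$$

*Descent.* Divide (12) by $m_nm_{n+1}$ to get

$$\lambda_n(\tau_n-\tau_{n+1})\ge\rho_{n+1}^2-\theta\rho_n\rho_{n+1}-O(\varepsilon^{1/3})s_n^2.$$

Since $\lambda/\lambda_n\to1$ and $\varepsilon^2\lesssim\Phi_n$, there are $n_0$ and $\Phi_*>0$ such that, whenever $n\ge n_0$ and $\Phi_n\le\Phi_*$,

$$\lambda(\tau_n-\tau_{n+1})\ge\rho_{n+1}^2-\tfrac\theta2(\rho_n^2+\rho_{n+1}^2)-\gamma s_n^2.$$

This inequality is exactly $\Phi_{n+1}\le\Phi_n-\gamma\rho_{n+1}^2/\lambda$.

By (9), $\liminf\Phi_n=0$. The descent inequality therefore holds at some index, and by induction at every later index. Hence $\Phi_n\to0$ and $\sum\rho_n^2<\infty$. The sequence $\{\tau_n\}$ differs from an eventually monotone bounded sequence by a summable one, so it has bounded variation. The rest of (11) follows from (13) and (14). ∎

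**Theorem 4.3.** *Suppose Assumption 1.1 holds, and let $\{x_n\}$ satisfy (2) and (8). Then either $\{x_n\}$ is unbounded, or*

$$\theta<1,\qquad x_n\rightharpoonup0,\qquad \|x_n\|\to R\ \text{ for some }R>0. \tag{15}$$

*In particular, $\{x_n\}$ does not converge in norm. For Algorithm 1, (15) holds for all admissible $\lambda_0,\theta,\mu$ and all $x_{-1}=x_0\in\mathcal C\setminus\{0\}$.*

**Proof.** Assume that $\{x_n\}$ is bounded. For Algorithm 1 this holds by Lemma 2.1. Lemma 4.1 gives $\theta<1$. Lemmas 4.2 and 3.3(iii) give $\|x_n\|_{L^1}=m_n\to0$, and hence $x_n\rightharpoonup0$.

Since $\|d_n\|\le\rho_n\|x_n\|$, we have $\|x_{n\pm1}\|/\|x_n\|\to1$ and $\|z_n\|/\|x_n\|\to1-\theta$. By (7),

$$\langle\mathcal A_0y_n,x_{n+1}\rangle=2m_nm_{n+1}(\tau_{n+1}-\tau_n)-m_{n-1}m_{n+1}(\tau_{n+1}-\tau_{n-1}).$$

Lemma 3.3(i) and (iii) give

$$|\langle\mathcal Ey_n,x_{n+1}\rangle|\le K(2p_n+p_{n-1})p_{n+1},\qquad p_j^2\lesssim\tau_j^3\|x_j\|^2.$$

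Substituting in (5), we find for large $n$ that

$$\left|\frac{\|z_{n+1}\|^2}{\|z_n\|^2}-1\right|\lesssim\sum_{j=n-1}^{n+1}\big(|\tau_{j+1}-\tau_j|+\tau_j^3+\rho_j^2\big).$$

The right side is summable by (11). Therefore $\|z_n\|$ has a positive limit, and so does $\|x_n\|$. ∎

The next result shows that rank two cannot be lowered. It is an analogue of the hyperplane theorem in [3], and its proof starts with the case distinction used in [8, Lemma 3.6].

**Proposition 4.4.** *On the nonnegative cone of $L^2(0,1)$, Algorithm 1 converges in norm for every bounded monotone linear operator of rank at most one.*

**Proof.** Such an operator has the form $\mathcal A=\langle b,\cdot\rangle b$. By Lemma 2.1, $x_n\rightharpoonup x^*\in S$ and $d_n\to0$. It suffices to show that $z_n^+$ converges in norm. By (3),

$$z_n=z_0-W_nb+\Xi_n,\qquad W_n=\sum_{j<n}\lambda_j\langle b,y_j\rangle,\qquad \Xi_n=\sum_{j<n}\xi_j.$$

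If $\{W_n\}$ has a bounded subsequence, then the nonnegative increasing sequence $\{\Xi_n\}$ is bounded in $L^2$ and converges in norm. The sequence $\{W_nb\}$ then converges weakly within a line, hence in norm, and we are done.

Otherwise $b\ne0$, and after a change of sign of $b$ we may assume that $W_n\to+\infty$ along a subsequence. From $W_nb\ge z_0-z_n$ we get $b\ge0$. For $j\le n$ we have $(W_j-W_n)b\le z_n-z_j$, so $W_j-W_n\le D$ for a constant $D\geq0$. By (6), $z_n^+\le g:=z_0^++Db$.

Since $\langle b,x^*\rangle=0$, the function $x^*$ vanishes on $\{b>0\}$. Thus

$$\|z_n^+\mathbf 1_{\{b>0\}}\|^2\le\langle g\mathbf 1_{\{b>0\}},x_n\rangle\to0.$$

On $\{b=0\}$, the sequence $\{z_n\}$ is increasing and bounded in $L^2$, so it converges there as well. ∎

## 5. Exact asymptotics

For $l>0$, let $\psi_l(t)=\sqrt{3/l}\,(1-t/l)^+$. For $l,q\in(0,1]$, direct integration gives

$$\|\psi_l\|=1,\qquad m(\psi_l)=\tfrac12\sqrt{3l},\qquad \langle\psi_l,\psi_{ql}\rangle=\tfrac32q^{1/2}-\tfrac12q^{3/2}. \tag{16}$$

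**Theorem 5.1.** *Suppose Assumption 1.1 and (8) hold and the sequence (2) is bounded, as it is for Algorithm 1. Let $R=\lim\|x_n\|$, $\alpha=V'(0)$ and*

$$\ell_n=\sqrt{\frac{3(1-\theta)}{2\alpha\lambda n}}.$$

*Then*

$$\|x_n-R\psi_{\ell_n}\|\to0,\qquad \|x_n\|_{L^1}\sim\tfrac12R\sqrt{3\ell_n},\qquad \Big\|\frac1n\sum_{j=1}^nx_j\Big\|^2\to\frac{32}{35}R^2.$$

**Proof.** *Step 1: pointwise bounds.* By Lemma 4.2, $\beta_n:=m_n(\Phi_n-\tau_n)+p(|d_n|)$ is summable. Moreover,

$$|p(y_n)-m_n\Phi_n|\le\beta_n,\qquad m(y_n)=(1+o(1))m_n,\qquad |\mathcal Ey_n|\le o(m_n)V.$$

Fix $\epsilon\in(0,\frac13)$. Choose $N$ so that, for $n\ge N$, $\Phi_n$ is nonincreasing and

$$\lambda m_n\big[\Phi_n-(1+\epsilon)V\big]-\lambda_0\beta_n\le-\lambda_n\mathcal Ay_n\le\lambda m_n\big[(1+\epsilon)\Phi_n-(1-\epsilon)V\big]+\lambda_0\beta_n.$$

For each $t$, the bracket on the right is nonincreasing in $n$. Hence the sum

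$$\sum_{i=j}^{n-1}m_i\big[(1+\epsilon)\Phi_i-(1-\epsilon)V(t)\big],\qquad N\le j\le n,$$

is largest at $j=N$ or at $j=n$. Also, $\sum_{i=N}^{n-1}m_i\Phi_i=P_n+O(1)$. Therefore (6) gives

$$\lambda\big[P_n-(1+\epsilon)M_nV\big]-g\ \le\ z_n\ \le\ \lambda\big[(1+\epsilon)P_n-(1-\epsilon)M_nV\big]^++g, \tag{17}$$

where $g=|z_N|+\text{const}$ does not depend on $n$.

*Step 2: the shape.* Put $l_n=P_n/(\alpha M_n)$. By Lemma 4.1, $l_n\to0$ and $P_n\sqrt{l_n}$ is bounded. Define $h_n=\lambda P_n(1-t/l_n)^+$ and

$$\underline h_n=\lambda\big[P_n-(1+\epsilon)M_nV\big]^+,\qquad \overline h_n=\lambda\big[(1+\epsilon)P_n-(1-\epsilon)M_nV\big]^+.$$

All three functions vanish outside $I_n=[0,2\alpha l_n/a]$. On $I_n$ we have $V(t)/(\alpha l_n)=t/l_n+o(1)$ uniformly. Consequently

$$\limsup_n\big(\|\underline h_n-h_n\|+\|\overline h_n-h_n\|\big)\le c\,\epsilon,$$

with $c$ independent of $\epsilon$. From (17) and $z_n^+\le x_n$,

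$$\underline h_n-g\mathbf 1_{I_n}\le z_n^+\le\overline h_n+\min\{g,x_n\}.$$

Here $\|g\mathbf 1_{I_n}\|\to0$ and $\|\min\{g,x_n\}\|^2\le\langle g,x_n\rangle\to0$. Since $\epsilon$ is arbitrary, $\|(1-\theta)x_n-h_n\|\to0$. Comparing norms gives

$$\|x_n-R\psi_{l_n}\|\to0,\qquad M_n\sim c_0l_n^{-3/2},\qquad c_0:=\frac{\sqrt3(1-\theta)R}{\alpha\lambda}. \tag{18}$$

*Step 3: the width.* Monotonicity gives $\Phi_n(M_n-M_N)\le P_n+O(1)$, so $\tau_n\le\Phi_n\lesssim l_n$. For fixed $D\ge1$, (18) and Markov's inequality yield

$$\int_0^{Dl_n}x_n\sim\tfrac12R\sqrt{3l_n},\qquad \int_{Dl_n}^1x_n\le\frac{m_n\tau_n}{aDl_n}\lesssim\frac{m_n}{D}.$$

The last constant is independent of $D$. Letting $D\to\infty$ shows that $m_n\sim\frac12R\sqrt{3l_n}$. Since $M_{n+1}-M_n=m_n=o(M_n)$,

$$\Big(\frac{M_{n+1}}{c_0}\Big)^{4/3}-\Big(\frac{M_n}{c_0}\Big)^{4/3}\sim\frac{4m_n}{3c_0\sqrt{l_n}}\longrightarrow\frac{2\alpha\lambda}{3(1-\theta)}.$$

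Summing and using (18), we obtain $l_n\sim\ell_n$. The first two assertions now follow from (16) and (18).

Finally, $\ell_j/\ell_i=(i/j)^{1/2}$. By (16) and convergence of Riemann sums,

$$\Big\|\frac1n\sum_{j=1}^n\psi_{\ell_j}\Big\|^2\to\int_0^1\Big(\tfrac32u^{1/4}-\tfrac12u^{3/4}\Big)du=\frac{32}{35}.$$

Together with the first assertion, this proves the third. ∎

We also obtain a lower bound for bounded boxes.

**Corollary 5.2.** *Fix an operator as in Assumption 1.1, admissible parameters, and an essentially bounded start $x_{-1}=x_0\in\mathcal C\setminus\{0\}$. There are $c,r>0$ with the following property. For all large $U$, Algorithm 1 on the box $\{0\le x\le U\}$ stays at distance at least $r$ from the unique solution $0$ for at least $cU^4$ iterations.*

**Proof.** A solution $x$ on the box satisfies $\langle\mathcal Ax,y\rangle\ge\langle\mathcal Ax,x\rangle\ge0$ for all $y$ in the box. Hence $\mathcal Ax\ge0$, and $x=0$ by Lemma 3.3(ii).

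Consider the sequence generated on $\mathcal C$. Theorem 4.3 and Lemma 4.1 give $r:=\inf_n\|x_n\|>0$. Each iterate is essentially bounded, so the function $g$ in (17) is too. Since $P_n\lesssim l_n^{-1/2}\lesssim n^{1/4}$ and $x_n=z_n+\theta x_{n-1}$, we have $\|x_n\|_\infty\lesssim n^{1/4}$ for $n\ge1$. The iterates and step sizes on the box agree with those on $\mathcal C$ until this bound exceeds $U$. ∎

## 6. Application to optimal control

The operators above are not gradients. We now show that the same loss of compactness occurs in convex minimization with the dynamics of [13, Examples 6.2 and 6.3]. Consider

$$\begin{array}{ll}\text{minimize}&\phi\big(q_1(1),q_2(1)\big)\\ \text{subject to}&\dot q_1=q_2,\quad\dot q_2=u,\quad q(0)=0,\quad u\in L^2(0,1),\quad u\ge0,\end{array} \tag{19}$$

where

$$\phi(q_1,q_2)=\frac12\sum_{j\ge1}\omega_j^2\big((q_1-q_2/j)^+\big)^2,\qquad\omega_j=2^{-j^2}.$$

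The function $\phi$ is convex with Lipschitz gradient. The use of slowly turning constraints with rapidly decreasing weights follows the idea of Baillon [1] and Hundal [12]. Here the constraints turn in the plane of terminal states.

Reverse time by setting $x(t)=u(1-t)$, and let $b_j(t)=t-1/j$. The objective becomes $\frac12F(x)^2$, with gradient $\mathcal A$, where

$$F(x)=\Big(\sum_j\omega_j^2\big(\langle b_j,x\rangle^+\big)^2\Big)^{1/2},\qquad \mathcal Ax=\sum_j\omega_j^2\langle b_j,x\rangle^+b_j.$$

Both $F$ and $\mathcal A$ are $1$-Lipschitz, and

$$\langle\mathcal Ay,y\rangle=F(y)^2,\qquad\langle\mathcal Ay,v\rangle\le F(y)F(v)\le F(y)\|v\|. \tag{20}$$

Since $F>0$ on $\mathcal C\setminus\{0\}$, the unique optimal control is $0$.

**Theorem 6.1.** *For problem (19), Algorithm 1 satisfies $x_n\rightharpoonup0$ and $\lim\|x_n\|>0$, for all admissible parameters and all $x_{-1}=x_0\in\mathcal C\setminus\{0\}$.*

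**Proof.** Lemma 2.1 gives weak convergence and $\sum\|d_n\|^2<\infty$. By (20),

$$\langle\mathcal Ay_n,x_{n+1}\rangle\ge\tfrac12F(y_n)^2-\tfrac12\|d_{n+1}-d_n\|^2.$$

Hence (5) shows that $\lim\|z_n\|$ exists and that $e_n:=F(y_n)+\|d_n\|$ is square summable.

*Nested cones.* Let $\mathcal K_j=\{v\in\mathcal C:\langle b_j,v\rangle\le0\}$. These cones decrease with $j$, so $F(v)\le2\omega_{j+1}\|v\|$ on $\mathcal K_j$. Adding a suitable multiple of $(1/j-t)^+$ to $x\in\mathcal C$ gives

$$\operatorname{dist}(x,\mathcal K_j)\le\sqrt{3j^3}\,\langle b_j,x\rangle^+\le\sqrt{3j^3}\,F(x)/\omega_j. \tag{21}$$

For $v\in\mathcal K_j$, Lemma 3.3(iii) with $V(t)=t$ gives $m(v)\le\sqrt{8/j}\,\|v\|$. Also $\langle b_{j+1},v\rangle\le m(v)/(j(j+1))$. Thus (21) yields $\operatorname{dist}(v,\mathcal K_{j+1})\le7\|v\|/j$.

Define the $1$-Lipschitz functions

$$\pi_j(z)=\|P_{\mathcal K_j}z\|=\max\{\langle z,v\rangle:v\in\mathcal K_j,\ \|v\|\le1\}.$$

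Apply the identity $\pi_{j+1}(v)^2=\|v\|^2-\operatorname{dist}(v,\mathcal K_{j+1})^2$ to $v=P_{\mathcal K_j}z$. For $j\ge8$ we obtain

$$\pi_{j+1}(z)\ge(1-49/j^2)\,\pi_j(z)-\operatorname{dist}(z,\mathcal K_j). \tag{22}$$

Equations (3), (20) and (21), together with $F(x_n)\le e_n$, give

$$\pi_j(z_{n+1})\ge\pi_j(z_n)-2\lambda_0\omega_{j+1}e_n,\qquad\operatorname{dist}(z_n,\mathcal K_j)\lesssim j^{3/2}e_n/\omega_j. \tag{23}$$

*Passing from one cone to the next.* Put $N_j=1/(\omega_j\omega_{j+1})$. By square summability, there is $n_j\in(N_j,2N_j]$ with $e_{n_j}\lesssim N_j^{-1/2}$. Also $\sum_{n\le n_j}e_n\lesssim N_j^{1/2}$. The indices $n_j$ increase, and $\sqrt{\omega_{j+1}/\omega_j}\le2^{-j}$. Thus (22) and (23) imply

$$\pi_{j+1}(z_{n_j})\ge(1-49/j^2)\,\pi_j(z_n)-O(j^{3/2}2^{-j})\qquad(j\ge8,\ n\le n_j).$$

Iterate this inequality, starting from $n=1$ and $j=J\ge8$. With $c_1=\prod_{j\ge8}(1-49/j^2)>0$, we get

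$$\lim_n\|z_n\|\ge c_1\pi_J(z_1)-O(J^{3/2}2^{-J}). \tag{24}$$

Finally, $z_1\ge-\lambda_0\mathcal Ax_0$, and the right side is an affine function that is positive at $t=0$. Testing with $\sqrt J\,\mathbf 1_{[0,1/J]}\in\mathcal K_J$ gives $\pi_J(z_1)\gtrsim J^{-1/2}$ for large $J$. The right side of (24) is therefore positive for large $J$. Since $d_n\to0$, we conclude that $\lim\|x_n\|=\lim\|z_n\|/(1-\theta)>0$. ∎

## 7. Final remarks

The weak convergence in [13, Theorem 4.4] cannot be upgraded to norm convergence, even on the nonnegative cone for a linear operator with a polynomial kernel of rank two. By Remark 3.2, replacing strong monotonicity in [13, Theorem 5.3] with strict monotonicity loses norm convergence altogether. Under Assumption 1.1 and (8), the value $\theta=1$, proposed in [13] as a target for modified methods, makes the unmodified iteration unbounded.

Our stability statement is relative to skew-symmetric kernels. It does not cover arbitrary monotone perturbations, since adding $\varepsilon I$ makes the operator strongly monotone. The failure results also use a start at rest and an unbounded feasible set. For bounded boxes we prove only the lower bound of Corollary 5.2. We do not know whether the kernels for which norm convergence fails are dense among all smooth skew-symmetric kernels.
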